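# Deciding Whether a Pattern Search Identifies the Active Bounds Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon asked whether bound constrained pattern search, when it converges to a nondegenerate stationary point, lands on the active bounds and stays there. We study this question for lattices aligned with the bounds. Consider the method that keeps a fixed integer pattern containing the steps $\pm 2e_j$, moves to the best feasible trial point, and halves the step length after a failure. It always identifies the active bounds if the other steps have entries in $\{-1,0,1\}$. Once entries $\pm2$ are allowed, it can fail on a three-variable convex quadratic, and deciding whether a given pattern succeeds on all problems is PSPACE-complete. There are also patterns with fewer than $4n$ columns that succeed on all problems in $n$ variables, yet need $2^{\Omega(n)}$ halvings to land when projecting a point onto the unit cube.

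**Key words.** bound constrained optimization, pattern search methods, active constraint identification, lower bounds, PSPACE-completeness

**AMS subject classifications.** 90C56, 65K05, 68Q17

## 1. Introduction

This paper concerns the identification of active constraints by the pattern search methods of Lewis and Torczon [10] for the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & \ell\le x\le u,\end{array}\tag{1.1}$$

where $x\in\mathbf R^n$, $\ell<u$, and infinite bounds are allowed. We assume throughout that $f$ is continuously differentiable near the feasible region.

When a gradient projection method converges to a nondegenerate stationary point, its iterates eventually lie on exactly the constraints active there [4, 5]. Section 7 of [10] asks for the same result for pattern search and names three difficulties. The lattice of iterates must meet the boundary. The sizes of the core steps and the remaining steps must be suitably related. Most seriously, one must show that the iterates land and then remain.

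We give two sufficient conditions that confirm this expectation for several classical patterns. Our main results show how far such a theory can go. For a simple subclass of the methods in [10], we characterize the patterns that identify the active bounds on every problem with aligned data, and we prove that recognizing them is PSPACE-complete. Unless $\mathrm P=\mathrm{PSPACE}$, therefore, no condition that can be checked in polynomial time, on step sizes or anything else, is both necessary and sufficient. We also prove an unconditional lower bound: even a pattern that always succeeds may not land until the step length is doubly exponentially small in $n$.

The identification results for derivative-free methods that we know of address different questions. Lewis and Torczon [11], and recently Larson, Menickelly, and Zebiane [9], construct *estimates* of the active set, which do not require the iterates to lie on it. Brilli, Cristofari, Liuzzi, and Lucidi [3] prove that the iterates of a coordinate line search do land, but their steps are truncated at the bounds and so are not confined to a lattice. Audet's examples [2] show the limits of the convergence theory for pattern search, but they concern limit points and their stationarity.

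Predicting the run of an optimization algorithm on a *given instance* is known to be PSPACE-complete for the simplex method [1, 7], and there are related hardness results for online gradient descent [6]. Like [7], we start from iterated circuit evaluation. Our representation of states by tokens is familiar from Petri nets [8]. The difference here is that identification is a property of the *method*. The pattern we construct must not fail by accident for any objective, starting point, or set of active lower and upper bounds. Proposition 5.5 provides this guarantee.

## 2. Motivation

We begin with an example. Projecting the point $-\mathbf 1=(-1,\dots,-1)^T$ onto the unit cube amounts to solving

$$\begin{array}{ll}\text{minimize} & F(x)=\mathbf 1^Tx+\tfrac12\|x\|^2\\ \text{subject to} & 0\le x\le \mathbf 1.\end{array}\tag{2.1}$$

The solution is $0$, and every lower bound has multiplier $1$. One projected gradient step with step length $1$ finds it.

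Let $n=3$. Take the pattern consisting of $0$, the core columns $\pm2e_j$, and

$$\pm(-2,-1,1)^T,\qquad \pm(1,-2,-1)^T,\qquad \pm(-1,1,-2)^T.$$

We move to the best feasible trial point, and halve the step length $\Delta$ when none gives decrease. Start at $x_0=(1,1,0)^T$ with $\Delta_0=1/2$. The solution is then only two core steps away.

At $x=2\Delta(1,1,0)^T$, three feasible columns decrease $F$. The columns $-2e_1$ and $-2e_2$ decrease it by $2\Delta+2\Delta^2$, and $(-2,-1,1)^T$ decreases it by $2\Delta+3\Delta^2$. The method therefore moves to $\Delta(0,1,1)^T$.

At this point every column with an entry $-2$ is infeasible, and no other column gives decrease. The step length becomes $\Delta'=\Delta/2$ and the iterate is $2\Delta'(0,1,1)^T$. This is the original situation with the coordinates shifted cyclically. Hence the iterates converge to $0$, *landing on each active bound and leaving it again infinitely often*. The run is the same if the core columns are replaced by $\pm de_j$ for any integer $d\ge3$.

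Think of a positive slack as a token. A core step destroys a token, whereas the other steps move tokens and leave them too small to be destroyed. Each halving restores their size relative to $\Delta$. We shall make such tokens carry out a computation.

**Notation.** We write $\Omega$ for the feasible region, $g$ for $\nabla f$, $e_j$ for the standard basis vectors, and $\mathbf 1_S$ for the indicator vector of a set $S$. The set $\mathbf N$ includes $0$.

## 3. Pattern search methods

### 3.1. The pattern

In [10] the basis matrix $B$ must make $BM_k$ diagonal for a nonsingular integer matrix $M_k$. Thus $B$ is a diagonal matrix times an integer matrix, and after rescaling the variables we may take $B=I$. A *pattern with core $dI$*, where $d$ is a positive integer, is a finite set $C\subset\mathbf Z^n$ containing $0$ and all $\pm de_j$. We call its elements *columns*.

### 3.2. The exploratory moves and the updates

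Iteration $k$ has a feasible iterate $x_k$, a step length $\Delta_k$, and a pattern $C_k$. It selects a feasible trial point $x_k+\Delta_kp$ with $p\in C_k$. This point must decrease $f$ if some feasible core step does.

If $f$ decreases, the iteration is *successful*: the point is accepted and $\Delta_{k+1}=\lambda_k\Delta_k$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$. Here $\theta$ is a negative integer power of a rational number $\tau>1$, and $\lambda_k$ belongs to a finite set of nonnegative integer powers of $\tau$.

*Greedy search with pattern $C$* is the case in which $C_k=C$, $\theta=1/2$, $\lambda_k=1$, and the selected point minimizes $f$ over all feasible trial points. Ties may be broken arbitrarily. Greedy search satisfies even the strong hypotheses on the exploratory moves in [10, Figure 4.1].

### 3.3. Identification

The data are *aligned* if the distance from each component of $x_0$ to each of its finite bounds is an integer multiple of $\Delta_0$. This is our formulation of the first requirement in [10, section 7].

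A stationary point $x_*$ is *nondegenerate* if $g_j(x_*)\ne0$ whenever $x_{*,j}$ is at a bound. A run converging to $x_*$ *identifies the active bounds* if, for all large $k$, $x_k$ lies on exactly the same bounds as $x_*$.

**Definition 3.1.** A pattern $C$ is *identifying* if, for every problem (1.1) with aligned data, every run of greedy search with pattern $C$ that converges to a nondegenerate stationary point identifies the active bounds.

### 3.4. Results from complexity theory

PSPACE is the class of languages decidable in polynomial space. We use three standard facts.

- Nondeterministic polynomial space equals PSPACE [12], which is closed under complementation.
- A solvable rational system of linear inequalities has a solution of polynomial bit length [13, Theorem 10.1].
- One step of a polynomial space Turing machine can be computed by a Boolean circuit constructible in polynomial time.

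## 4. Identification theory

We first state the sufficient conditions.

**Theorem 4.1.**

(a) *Suppose that the data are aligned, that the patterns $C_k$ have core $I$ and uniformly bounded columns, and that $\theta=1/\tau$ with $\tau$ an integer. Then every run converging to a nondegenerate stationary point identifies the active bounds.*

(b) *A pattern with core $2I$ whose other columns have entries in $\{-1,0,1\}$ is identifying.*

By the example in section 2, the core in (a) cannot be replaced by $dI$ for any $d\ge2$, and the bound on the entries in (b) cannot be raised.

To state an exact condition, we associate with a pattern $C$ and a vector $c\in\mathbf R^n$ a directed graph $G(c)$. The vector $c$ plays the role of $g(x_*)$. Let

$$A=\{j : c_j\neq0\},\qquad \bar p=\big(\operatorname{sign}(c_j)\,p_j\big)_{j\in A},\qquad |c|=(|c_j|)_{j\in A},$$

so that $c^Tp=|c|^T\bar p$. The vertices are the vectors $y\in\mathbf N^A$, which represent slacks in units of $\Delta$.

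A column $p$ is *feasible at $y$* if $y+\bar p\ge0$. It is *best at $y$* if it minimizes $c^Tp$ among the feasible columns. We call $y$ *stalled* if the zero column is best at $y$. There are two kinds of edges:

- a *step edge* $y\to y+\bar p$ for each $p$ that is best at $y$ and has $\bar p\ne0$;
- a *contraction edge* $y\to2y$ for each stalled $y\neq0$.

An *obstruction* is a closed walk containing a contraction edge. Its *phases* are the possibly empty sequences of step edges between consecutive contraction edges. Note that no edge leaves $0$. Also, if $C$ has core $dI$, then every stalled vertex lies in $\{0,\dots,d-1\}^A$.

**Theorem 4.2.** *A pattern with core $2I$ is identifying if and only if none of its graphs $G(c)$ has an obstruction.*

The next two theorems are our main results.

**Theorem 4.3.** *Deciding whether a given pattern with core $2I$ is identifying is PSPACE-complete.*

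*Moreover, fix $d\in\{2,4\}$ and a language $\mathcal L$ in PSPACE. From a word $w$ one can compute in polynomial time a pattern $C\subset\mathbf Z^n$ with core $dI$ and a vertex $x_0$ of $[0,1]^n$ with the following properties.*

(a) *Each column has at most four nonzero entries, all of magnitude at most $d$.*

(b) *If $w\in\mathcal L$, then $C$ is identifying.*

(c) *If $w\notin\mathcal L$, then every run of greedy search on $[0,1]^n$ from $x_0$ with $\Delta_0=1/d$ converges to the nondegenerate minimizer $0$ without reaching it. Here the objective is $F$ if $d=2$, and is any $f$ with $\|g-\mathbf 1\|_\infty\le1/8$ on the cube if $d=4$.*

The case $d=4$ shows that the hardness depends neither on curvature nor on ties between multipliers.

**Theorem 4.4.** *Let $m\ge4$ be even and let $n=6m-4$. There are an identifying pattern with core $2I$ and $4n-3$ columns, with entries of magnitude at most $2$, and a vertex $x_0$ of $[0,1]^n$ with the following property. Every run of greedy search on (2.1) from $x_0$ with $\Delta_0=1/2$ reaches the solution, but only after at least $2^m-1$ unsuccessful iterations. In particular,*

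$$x_k=0\quad\Longrightarrow\quad \Delta_k\le 2^{-2^{(n+4)/6}}.$$

For $n=68$ the bound is $2^{-4096}$. In the other direction, Theorem 4.2 and Proposition 5.2 show that an identifying pattern with core $2I$ lands within $2^n$ halvings once its comparisons agree with the linearization at the limit.

## 5. Proof of Theorems 4.1–4.4

We begin by relating runs to walks.

**Lemma 5.1.** *Suppose that all the $C_k$ lie in one finite set $C$ and that $x_k$ converges to a nondegenerate stationary point $x_*$. Let $c=g(x_*)$ and $y_k=\overline{(x_k-x_*)}/\Delta_k$. Then $\Delta_k\to0$, and there is a $K$ such that for $k\ge K$ and $p,p'\in C$:*

(i) *$x_k+\Delta_kp$ strictly satisfies the bounds inactive at $x_*$, and it is feasible if and only if $y_k+\bar p\ge0$;*

(ii) *if $c^Tp<c^Tp'$, then $f(x_k+\Delta_kp)<f(x_k+\Delta_kp')$;*

(iii) *if $y_k=0$, then $y_{k+1}=0$.*

*Hence the run identifies the active bounds if $y_k=0$ for some $k\ge K$.*

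*Proof.* At successful iterations $\Delta_k\le\|x_{k+1}-x_k\|$, which tends to zero. The factors $\lambda_k$ are bounded, and unsuccessful iterations multiply $\Delta_k$ by $\theta<1$. Hence $\Delta_k\to0$.

By nondegeneracy, $A$ indexes the active bounds, and the sign of $c_j$ tells whether the lower or upper bound is active. This gives (i). Statement (ii) holds because $(f(x_k+\Delta_kp)-f(x_k))/\Delta_k\to c^Tp$ for each of the finitely many $p$.

If $y_k=0$, a feasible column with $\bar p\ne0$ has $c^Tp>0$. By (ii) it is not accepted, which proves (iii). ∎

**Proposition 5.2.** *If $C$ has core $dI$ and no $G(c)$ has an obstruction, then $C$ is identifying. Indeed, in any run covered by Definition 3.1, fewer than $d^n$ unsuccessful iterations $k\ge K$ have $y_k\ne0$.*

*Proof.* Alignment and halving give $y_k\in\mathbf N^A$. Let $k\ge K$. By Lemma 5.1, a successful iteration uses a best column, so it either leaves $y_k$ unchanged or follows a step edge. At an unsuccessful iteration $y_k$ is stalled and $y_{k+1}=2y_k$.

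Two unsuccessful iterations with the same nonzero $y_k$ would thus give an obstruction. There are fewer than $d^n$ nonzero stalled vertices, while there are infinitely many unsuccessful iterations because $\Delta_k\to0$. So $y_k=0$ for some $k\ge K$. ∎

For the converse we need a single objective that breaks all ties in favor of a given obstruction.

**Proposition 5.3.** *If $C$ has core $2I$ and some $G(c)$ has an obstruction, then $C$ is not identifying.*

*Proof.* Choose a shortest obstruction in $G(c)$. Within a phase no vertex is repeated, and no step edge of $G(c)$ joins a vertex to a later vertex of that phase other than the next one. Each phase starts at a nonzero vertex with even entries, where some feasible core column has $c^Tp<0$. So each phase is nonempty, and its first step has $c^Tp<0$. All steps have $c^Tp\le0$.

Repeat the obstruction forever, starting at the beginning of a phase, to obtain vertices $y_0,y_1,\dots$, all nonzero. Let $\Delta_0=1$ and choose $x_0\in\mathbf Z^n$ with $\bar x_0=y_0$. On a step edge, add $\Delta_k$ times a column that defines the edge. On a contraction edge, keep $x_k$ and halve $\Delta_k$. Then $\bar x_k=\Delta_ky_k$. The phases have bounded length, so $x_k$ converges to a point $x_*$ with $\bar x_*=0$.

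Choose an integer $R$ such that $x_*$ and all the trial points $x_k+\Delta_kp$ lie in $(-R,R)^n$, and put

$$\Omega=\{x\in[-R,R]^n : \bar x\ge0\}.$$

The data are aligned, and feasibility of trial points agrees with feasibility in $G(c)$.

Let $z_0,z_1,\dots$ be the sequence $\{x_k\}$ with the repetitions caused by contractions removed. The values $c^Tz_i$ are positive, nonincreasing, and tend to zero. They therefore divide the indices into finite blocks of equal value. The first step of each phase lowers the value, so each block lies within one phase. In particular, the $z_i$ are distinct.

The trial points converge to $x_*\ne z_i$. Hence there is a smooth, compactly supported function $\varphi_i$ that equals $1$ at $z_i$ and vanishes at all other trial points and near $x_*$. Also, $z_i$ is a trial point for only finitely many $k$. Let $\delta$ be the least positive value of $c^T(p-p')$ for $p,p'\in C$. Choose $\varepsilon_i>0$, strictly increasing within each block, so small that

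- $\varepsilon_i\|\varphi_i\|_{C^i}\le2^{-i}$, and
- $\varepsilon_i<\delta\Delta_k$ whenever $z_i$ is a trial point at iteration $k$.

Then

$$f(x)=c^Tx-\sum_i\varepsilon_i\varphi_i(x)$$

is infinitely differentiable and $g(x_*)=c$. Thus $x_*$ is a nondegenerate stationary point.

We claim that $x_{k+1}$ is the unique minimizer of $f$ among the feasible trial points at iteration $k$. By the choice of $\delta$, only best columns can compete. Write $x_{k+1}=z_i$. A different trial point from a best column can have as low a value only if it is some $z_{i'}$ with $i'>i$ in the same block. On a step edge, this would be a shortcut within the phase, which we have excluded. On a contraction edge, $i$ is the last index of its block. This proves the claim.

So greedy search generates $\{x_k\}$, and $y_k\neq0$ for every $k$. ∎

We next describe the computations that our patterns will perform. A *program* has an even number $m$ of registers $0,\dots,m-1$. Register $i$ holds a symbol from a finite nonempty alphabet $\Sigma_i$, and we require $|\Sigma_0|=1$. There are $T\ge2$ *layers*, indexed modulo $T$. Each layer partitions the registers into ordered pairs and assigns to each pair $(i,i')$ a partial map from $\Sigma_i\times\Sigma_{i'}$ to itself. We require that the pairs of all the layers together form a connected graph on the registers.

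A *configuration* $(t,a)$ consists of a layer $t$ and register contents $a$. If all the maps of layer $t$ are defined on $a$, applying them gives the *successor* $(t+1,a')$. The program is *mortal* if no configuration has an infinite sequence of successors.

Given a program $\Pi$ and $d=2^s\in\{2,4\}$, introduce one variable for each triple $(t,i,\alpha)$ with $\alpha\in\Sigma_i$. The pattern $C(\Pi,d)$ consists of $0$, all $\pm de_j$, all $e_j$, and one *rule*

$$-d\,e_{(t,i,\alpha)}-d\,e_{(t,i',\alpha')}+e_{(t+1,i,\beta)}+e_{(t+1,i',\beta')}\tag{5.1}$$

for each assignment $(\alpha,\alpha')\mapsto(\beta,\beta')$ made by a pair $(i,i')$ of layer $t$. The four coordinates in (5.1) are distinct. We call the first two the *inputs* and the last two the *outputs*. A configuration is represented by the set $S=\{(t,i,a_i):0\le i<m\}$.

**Proposition 5.4.** *Apply greedy search with pattern $C(\Pi,d)$ on the unit cube to an objective as in Theorem 4.3(c). Suppose $x=d\Delta\mathbf 1_S$, where $\Delta\le1/d$ and $S$ represents a configuration whose successor is represented by $S'$. Then $m/2$ successful iterations and $s$ unsuccessful iterations lead, through nonzero points, to $d\Delta'\mathbf 1_{S'}$ with step length $\Delta'=\Delta/d$.*

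*Proof.* Exactly $m/2$ rules have both inputs in $S$. Their inputs partition $S$ and their outputs partition $S'$. Suppose some of them have been applied. Then $x/\Delta$ equals $d$ on the inputs of the remaining ones, $1$ on the outputs of those applied, and $0$ elsewhere.

Columns without a negative entry give no decrease. The feasible columns with a negative entry are the remaining rules and the columns $-de_j$ at their inputs. For $d=2$, a rule decreases $F$ by $2\Delta+3\Delta^2$ and a core column by $2\Delta+2\Delta^2$. For $d=4$, a rule decreases $f$ by at least $(8\cdot\frac78-2\cdot\frac98)\Delta=\frac{19}4\Delta$ and a core column by at most $\frac92\Delta$. In both cases a remaining rule is selected.

After all these rules have been applied, $x=\Delta\mathbf 1_{S'}$. No column with a negative entry is feasible until the step length has been halved $s$ times. ∎

The next result is the heart of the argument. A priori, a problem on which some variables are free or at their upper bounds could misuse the rules, as could a state in which one register holds several symbols. The following proposition shows that such a problem cannot defeat the pattern of a mortal program.

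**Proposition 5.5.** *If $\Pi$ is mortal, then $C(\Pi,d)$ is identifying.*

*Proof.* By Proposition 5.2, it suffices to extract an infinite computation of $\Pi$ from an obstruction in any $G(c)$. Let $A_+=\{j:c_j>0\}$ and $A_-=\{j:c_j<0\}$.

*Step 1: the possible edges.* A stalled vertex vanishes on $A_-$, since otherwise some column $e_j$ with $c_j<0$ would be feasible.

Suppose $y$ vanishes on $A_-$ and $y\to y+\bar p$ is a step edge. Since $c^Tp\le0$ and $\bar p\ne0$, the vector $\bar p$ has a negative entry. By feasibility, every such entry has its index $j$ in $A_+$, and so it equals $-d$. The column $-de_j$ is then feasible too. If $j$ is the only such index, comparison with $-de_j$ shows that $\bar p$ has no positive entry. If there are two, then $p$ is a rule, and feasibility excludes an output in $A_-$. Thus one of the following holds:

1. $\bar p=-de_j$ for some $j\in A_+$;
2. $p$ is a rule with both inputs in $A_+$ and no output in $A_-$.

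In both cases $y+\bar p$ vanishes on $A_-$. An obstruction contains a stalled vertex, so all its step edges are of these two types.

*Step 2: tokens are never created.* For $v\in\mathbf N$, let $\nu(v)$ be $\lfloor v/d\rfloor$ plus the number of ones in the binary expansion of $v\bmod d$. Then

$$\nu(2v)=\nu(v)\ \ (v<d),\qquad \nu(v-d)=\nu(v)-1\ \ (v\ge d),\qquad \nu(v+1)\le\nu(v)+1,$$

with equality in the last relation exactly when $v$ is even.

Consider $\sum_{j\in A}\nu(y_j)$. Contraction edges preserve this sum, and edges of type 1 lower it. An edge of type 2 lowers it by two at the inputs and raises it by at most two at the outputs. On a closed walk the sum must therefore be constant. Hence *every step of the obstruction is a rule with all four coordinates in $A_+$, and both its outputs are even just before the step.*

*Step 3: outputs become inputs.* Extend the obstruction periodically, and let phase $r$ lead from $2y^r$ to the stalled vertex $y^{r+1}$. Let $I_j^r$ and $O_j^r$ be the numbers of its steps that have $j$ as an input and as an output, respectively. Then

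$$y_j^{r+1}=2y_j^r-dI_j^r+O_j^r.$$

Within a phase, the parity of a coordinate changes only when it is an output, and then only from even to odd. So $O_j^r\in\{0,1\}$. Since $0\le y_j^r,y_j^{r+1}<d$, the phase shifts the $s$-digit binary expansion of $y_j^r$ to the left: the leading digit leaves as $I^r_j$, and $O_j^r$ enters as the last digit. Consequently $O_j^r=I_j^{r+s}$.

Because $y^r\neq0$, some phase is nonempty; number it $0$. Let $S_r$ be the set of inputs used in phase $rs$. Then $S_0\ne\emptyset$. The inputs of the rules applied in phase $rs$ partition $S_r$, and their outputs partition $S_{r+1}$.

*Step 4: each register holds one symbol.* Let $\mu(r,t,i)$ be the number of symbols $\alpha$ with $(t,i,\alpha)\in S_r$. If $(i,i')$ is a pair of layer $t$, then

$$\mu(r,t,i)=\mu(r,t,i')=\mu(r+1,t+1,i)=\mu(r+1,t+1,i'),\tag{5.2}$$

because each term counts the rules of that pair and layer applied in phase $rs$.

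Choose a layer $t_0$ that meets $S_0$. By (5.2), $\mu_i=\mu(r,t_0+r,i)$ does not depend on $r$, and $\mu_i=\mu_{i'}$ whenever $i$ and $i'$ are paired in some layer. By connectedness all the $\mu_i$ are equal. One of them is positive, and $\mu_0\le|\Sigma_0|=1$, so all equal $1$.

Thus the part of $S_r$ in layer $t_0+r$ represents a configuration. By Step 3, the part of $S_{r+1}$ in layer $t_0+r+1$ represents its successor. This is an infinite computation. ∎

### 5.1. Proof of Theorem 4.1

Part (a) uses the lattice structure introduced in [14]. By Lemma 5.1, $\Delta_k\to0$. For an integer $r\ge0$, let $k+1$ be the first index with $\Delta_{k+1}<\tau^{-r}\Delta_0$. Take $r$ so large that $k\ge K$.

Iteration $k$ is unsuccessful. Since $\theta=1/\tau$, we have $\Delta_k=\tau^{-r}\Delta_0$, and all earlier step lengths are integer multiples of $\Delta_k$. By alignment, $y_k\in\mathbf N^A$. If $y_{k,j}\ge1$ for some $j$, the core column $-\operatorname{sign}(c_j)e_j$ would be feasible and would decrease $f$. Hence $y_k=0$, and Lemma 5.1 gives the result.

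For (b), let $y\ne0$ be stalled in some $G(c)$, and let $y'\in\{0,1\}^A$ satisfy $0\ne y'\le y$. A column with entries in $\{-1,0,1\}$ that is feasible at $2y'$ is also feasible at $y$, so it has $c^Tp\ge0$. Some core column feasible at $2y'$ has $c^Tp<0$. Thus $2y'$ is not stalled, and every edge leaving it changes one entry from $2$ to $0$.

No walk from $2y$ can therefore reach a nonzero stalled vertex. There is no obstruction, and Proposition 5.2 applies. ∎

### 5.2. Proof of Theorems 4.2 and 4.3

Theorem 4.2 is the combination of Propositions 5.2 and 5.3.

For membership in PSPACE, observe that $G(c)$ depends only on the signs of $c^T(p-p')$ for $p,p'\in C$. These include the signs of the $c_j$. After scaling, strict signs can be expressed as inequalities $\ge1$ or $\le-1$. By section 3.4, it therefore suffices to consider integer vectors $c$ of polynomial bit length.

Every vertex of an obstruction satisfies $|c|^Ty\le2\|c\|_1$, so it too has polynomial bit length. A nondeterministic machine can guess $c$, a stalled vertex $y\ne0$, and a walk from $2y$ to $y$, one edge at a time, in polynomial space. Membership follows from Theorem 4.2 and section 3.4.

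For hardness, take a deterministic polynomial space machine deciding $\mathcal L$. For input $w$, encode its configurations by $b$ bits, with $b$ polynomial in the length of $w$. Let $z_w$ be the initial configuration. Let $\sigma:\{0,1\}^b\to\{0,1\}^b$ be a circuit for one step that leaves halting configurations fixed. The machine halts within $2^b-1$ steps. Add a clock $0\le h<2^b$ in the usual way by defining

$$\Phi(z,h)=\begin{cases}(\sigma(z),h+1)&\text{if }h<2^b-1,\\ (z_w,0)&\text{if }h=2^b-1\text{ and }z\text{ is not accepting},\\ \text{undefined}&\text{otherwise.}\end{cases}$$

Every infinite orbit of $\Phi$ passes through $(z_w,0)$, and the orbit of that point is infinite exactly when $w\notin\mathcal L$.

Construct a polynomial size circuit of NAND gates whose output gates give the value of $\Phi$ and a flag that equals $1$ exactly when $\Phi$ is defined. The program $\Pi$ has register $0$, a binary register for each circuit input and each gate, and a spare binary register if needed to make the total even. It performs the following two-register instructions, starting at layer $0$.

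1. For each gate in topological order, copy its first argument to its register by $(\alpha,\beta)\mapsto(\alpha,\alpha)$. Then combine this with its second argument by $(\alpha,\beta)\mapsto(\alpha,\operatorname{NAND}(\alpha,\beta))$.
2. Pair register $0$ with the flag, using the identity map restricted to flag value $1$.
3. Copy the gates holding the value of $\Phi$ to the input registers.
4. Pair register $0$ with every other register in turn, using the identity map.

Each instruction occupies one layer, in which the remaining registers are paired arbitrarily and left unchanged. Item 4 ensures connectedness.

Whatever the gate registers initially hold, a pass through all the layers applies $\Phi$ to the input registers, or stops if $\Phi$ is undefined. If $w\in\mathcal L$, then $\Pi$ is mortal, and $C=C(\Pi,d)$ is identifying by Proposition 5.5. This proves (b).

Let $x_0=\mathbf 1_S$, where $S$ represents layer $0$ with $(z_w,0)$ in the input registers and zeros in the other binary registers. If $w\notin\mathcal L$, this configuration has an infinite sequence of successors, and Proposition 5.4 gives (c). Property (a) is clear from (5.1), and the construction takes polynomial time. ∎

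### 5.3. Proof of Theorem 4.4

We use a binary counter with delayed carries. Let $T=2$, $\Sigma_0=\{0\}$, and $\Sigma_i=\{0,1,2\}$ for $1\le i<m$. Layer $t\in\{0,1\}$ consists of the pairs $(i,i+1\bmod m)$ with $i\equiv t\pmod 2$. The maps are

$$\begin{array}{lll}
(0,\beta)\mapsto(0,\beta+1), & \beta\le1, & \text{for the pair }(0,1),\\
(\alpha,\beta)\mapsto(\alpha\bmod2,\ \beta+\lfloor\alpha/2\rfloor), & \beta\le1, & \text{for }(i,i+1),\ 1\le i\le m-2,\\
(\alpha,0)\mapsto(\alpha,0), & \alpha\le1, & \text{for the pair }(m-1,0).
\end{array}$$

The pattern $C(\Pi,2)$ has $n=2(1+3(m-1))=6m-4$ variables and $6m-8$ rules, and hence $4n-3$ columns.

The quantity $V=\sum_{i\ge1}2^{i-1}a_i$ increases by one in layer $0$ and is unchanged in layer $1$. It is bounded, so $\Pi$ is mortal and the pattern is identifying.

Every run on (2.1) converges to $0$. Indeed, for each step length only finitely many lattice points are feasible, so $\Delta_k\to0$. At unsuccessful iterations $\|x_k\|_\infty<2\Delta_k$, so the nonincreasing sequence $F(x_k)$ tends to zero. Since the pattern is identifying, every run with aligned data reaches $0$.

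Now let $x_0$ represent layer $0$ with all registers zero. After each layer, the first member of each pair holds at most $1$. These registers are the second members in the next layer, so the conditions $\beta\le1$ always hold. The computation can therefore stop only when $a_{m-1}=2$.

This requires $V\ge2^{m-1}$, and hence at least $2^m-1$ completed layers. By Proposition 5.4, each completed layer contributes one unsuccessful iteration, and the iterates remain nonzero throughout. After $2^m-1$ halvings the step length is $2^{-2^m}$. ∎

## 6. Examples of pattern search methods

We apply the results to patterns discussed in [10, section 6]. We assume aligned data and convergence to a nondegenerate stationary point.

### 6.1. Coordinate search

Coordinate search has core $I$ and a fixed pattern. By Theorem 4.1(a), it identifies the active bounds when $\theta=1/2$ and $\lambda_k\in\{1,2\}$, whatever the order of the exploratory moves.

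It is not enough that $\tau$ be an integer. Minimize $f(x)=x$ on $[0,2]$ with $x_0=2$, $\Delta_0=1$, $\theta=1/4$, and $\lambda_k=2$. From $x=2\Delta$, one success and one failure lead to $x=\Delta$ with step length $\Delta/2$. This repeats forever, so the bound is never reached.

### 6.2. Evolutionary operation using composite designs

The design proposed in [10, section 6.2] adds the core $2I$ to the factorial columns $\{-1,1\}^n$. It is identifying by Theorem 4.1(b), as is every design obtained by keeping only some of the factorial columns.

For core $2I$, the relation between step sizes anticipated in [10] thus has a sharp form. It suffices that the other steps be strictly shorter than the core steps in the maximum norm. If equality is allowed, deciding whether the pattern is identifying is PSPACE-complete.

### 6.3. Multidirectional search

The augmented patterns of [10, section 6.3] have core $I$ and range over a finite set. Theorem 4.1(a) applies to any method of section 3.2 that uses them with $\theta=1/2$ and $\lambda_k\in\{1,2\}$.

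## 7. Conclusion

The convergence theory of [10] extends to finite identification for several classical patterns, but not for the whole class, even with aligned data and the strong hypotheses on the exploratory moves. For greedy search with core $2I$, the identifying patterns can be characterized exactly, but recognizing them is PSPACE-complete. Even an identifying pattern can need exponentially many halvings to land.

For the designer of an algorithm there is a simple remedy. By Theorem 4.1(a), adding the $2n$ columns $\pm e_j$ makes any pattern identifying.

We have not treated unbounded patterns or degenerate limits. The necessity part of Theorem 4.2, and with it membership in PSPACE, is proved only for core $2I$. For larger cores a phase need not lower the linearized objective, so ties may interact across different step lengths.
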